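\documentclass[a4paper,11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amsthm,amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}

\title{Factorizing Typical Lattices:\\ Almost All Finite Lattices Are Simple}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An interval of a finite lattice can be imploded to a single element by a congruence relation, by a tolerance relation, or by an interval relation in the sense of Koyda and Stumme.
We determine what each method does to a lattice chosen uniformly among all lattices with $n$ elements, labeled or unlabeled.
With probability tending to one, such a lattice has no nontrivial congruence and not even a nontrivial tolerance.
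Thus almost all finite lattices are simple and order-polynomially complete.
The proportion of exceptions is $2^{-n^{1/2+o(1)}}$.
We also show that the largest proper sublattice of almost every lattice has $n^{1/2+o(1)}$ elements.
Interval relations behave very differently from congruences.
In almost every lattice they can implode any proper interval, with a lattice as the result, at a loss of at most $n^{1/2+o(1)}$ elements, and the exponent $1/2$ is optimal.
\end{abstract}

\section{Introduction}
\label{sec:introduction}

A lattice becomes easier to read when an interval that is regarded as one unit is replaced by one element.
Koyda and Stumme~\cite{KS} call this an \emph{implosion}.
The classical tools for it are congruence relations and tolerance relations.
They respect the lattice operations, but they may collapse far more than the chosen interval, possibly the entire lattice.
For this reason Koyda and Stumme introduced \emph{interval relations}, which only have to respect the order.
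If the factor set is required to be a lattice, then these relations may also have to collapse additional elements.
We measure this as follows.

\begin{definition}
\label{def:loss}
The \emph{loss} of an interval $S$ of a lattice $L$ is the least value of $|L|-|L/\theta|$, where $\theta$ ranges over the interval relations on $L$ for which $L/\theta$ is a lattice and $S$ lies in one class.
\end{definition}

The three methods are compared in~\cite{KS} on examples.
This leaves open whether a total collapse under congruences and tolerances is an accident or the rule, and how much interval relations usually save.
Our main result answers both questions for the uniform distribution.
Logarithms are to base $2$.

\begin{theorem}
\label{thm:main}
Count the lattices with $n$ elements either up to isomorphism or as orders on a fixed set.
If $n$ is sufficiently large, then all but a proportion of at most $2^{-\sqrt n/(200\log n)}$ of these lattices $L$ have the following properties.
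\begin{itemize}
\item[a)] The only tolerance relations on $L$ are the equality and $L\times L$. In particular, $L$ is simple.
\item[b)] Every proper sublattice of $L$ has at most $\sqrt n\,\log^{11}n$ elements.
\item[c)] Every interval $S\ne L$ has loss at most $\sqrt n\,\log^{3}n$.
All but a proportion of at most $51/\log n$ of the two-element intervals have loss at least $\sqrt n/\log^{19}n$.
\end{itemize}
\end{theorem}

So in a typical lattice, a congruence or tolerance that implodes a two-element interval leaves one element, whereas a suitable interval relation leaves almost all of them.
The exponent $1/2$ is also optimal in the proportion of exceptions and in b), see Proposition~\ref{prop:sharp}.

The difficulty is that there are $2^{\Theta(n^{3/2})}$ lattices with $n$ elements, while the non-simple ones are fewer only by a factor $2^{n^{1/2+o(1)}}$.
No known estimate for the number of lattices is precise enough to detect this factor.
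We therefore compare the unknown numbers for different sizes with each other.
Reversing implosions shows that every additional element multiplies the number of lattices by a large factor.
A rewiring argument shows that there are far more lattices than pairs of large lattices of the same total size.
On the other hand, a congruence or a large sublattice lets us describe a lattice by two smaller structures of total size $n$ and little further information.

Section~\ref{sec:foundations} fixes the notation and Section~\ref{sec:related} reviews earlier work.
The counting inequalities are proved in Section~\ref{sec:counting}.
In Section~\ref{sec:typical} we apply them to sublattices, congruences, tolerances and interval relations in turn.
Throughout the paper, \textbf{lattices and digraphs are finite}.

\section{Foundations}
\label{sec:foundations}

For background on lattices and Formal Concept Analysis see~\cite{GW}.
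The least and the greatest element of a lattice $L$ are $0$ and $1$, and all other elements are \emph{inner}.
We write $[p)$ for the filter $\{x\mid x\ge p\}$ and $(p]$ for the ideal $\{x\mid x\le p\}$.
A \emph{tolerance relation} is a reflexive and symmetric relation that is compatible with $\vee$ and $\wedge$.
A \emph{congruence relation} is a transitive tolerance relation.
Its classes are intervals, and the transitive closure of any tolerance is a congruence.
A lattice with at least two elements is \emph{simple} if its only congruences are the equality and $L\times L$.

An \emph{interval relation}~\cite{KS} is an equivalence relation $\theta$ whose classes $[x]\theta$ are intervals.
The factor set $L/\theta$ carries the transitive closure $\le_\theta$ of the relation $\{([x]\theta,[y]\theta)\mid x\le y\}$.
If $\le_\theta$ is a lattice order, $\theta$ is \emph{lattice-generating}.
We write $\theta_S$ for the interval relation whose classes are $S$ and the singletons outside $S$.
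For $p\neq0$ the relation $\theta_{[p)}$ is lattice-generating, because its factor is the meet-closed set $L\setminus[p)$ with a new greatest element attached.
Dually, $\theta_{(p]}$ is lattice-generating for $p\ne1$.

We fix one of the two ways of counting in Theorem~\ref{thm:main}.
Let $\ell(n)$ be the number of lattices with $n$ elements and $f(n)=\log\ell(n)$.
Our upper bounds describe a lattice by smaller lattices and further data.
In the unlabeled case it is understood that the elements are named so that the smaller lattices are fixed representatives of their isomorphism types.
We use the abbreviations
\[
\lambda=\log n,\qquad \gamma=\frac{\sqrt n}{60\lambda},\qquad s=\sqrt n\,\lambda^3,\qquad D=\frac{\sqrt n}{\lambda^5},\qquad N=\frac n{\lambda^5}.
\]
Unless stated otherwise, $n$ exceeds a sufficiently large absolute constant, and the symbols $O$ and $o$ are uniform in all other parameters.
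A class of $n$-element lattices is \emph{rare} if it has at most $2^{f(n)-\gamma/2}$ members.

Digraphs have no loops or multiple arcs.
A digraph is \emph{linear} if no two distinct vertices have two distinct common out-neighbors.
It is \emph{two-level} if no vertex has both an incoming and an outgoing arc.
Both properties are preserved by reversing all arcs.
Let $2^{\beta(k)}$ be the number of linear two-level digraphs on $\{1,\dots,k\}$.
Disjoint unions show that $\beta(a)+\beta(b)\le\beta(a+b)$, so $\beta$ is nondecreasing.
The \emph{cover digraph} of a lattice has an arc from $x$ to $y$ if $y$ covers $x$.
The following facts are standard.

\begin{lemma}
\label{lem:basic}
\begin{itemize}
\item[i)] Let $x\ne x'$ and $y\ne y'$ be elements of a lattice with $x,x'\le y,y'$.
Then some element lies strictly between one of $x,x'$ and one of $y,y'$.
In particular, cover digraphs are linear.
\item[ii)] At most $k^{2e}$ digraphs on $\{1,\dots,k\}$ have at most $e$ arcs, and a linear one has at most $2k^{3/2}$ arcs.
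Hence both $\ell(k)$ and the number of linear digraphs on $\{1,\dots,k\}$ are at most $2^{4k^{3/2}\log k}$.
\item[iii)] For disjoint sets $T,T'$ of size $r\ge4$ there is a linear digraph with at least $r^{3/2}/8$ arcs, all leading from $T$ to $T'$.
\item[iv)] In a linear digraph, at most $2s/D=2\lambda^8$ vertices have $D$ or more out-neighbors in a given set of at most $s$ vertices.
\end{itemize}
\end{lemma}

\begin{proof}
i) The element $x\vee x'$ differs from one of $x,x'$ and from one of $y,y'$.

ii) List the arcs and pad the list with loops. This gives the first bound.
The in-degrees $d_y$ of a linear digraph satisfy $\sum_y d_y(d_y-1)\le k^2$.
By the Cauchy--Schwarz inequality, $\sum_y d_y\le k+k^{3/2}$.

iii) Choose a prime $p$ with $\sqrt r/2\le p\le\sqrt r$.
Use the $p^3$ incidences between the $p^2$ points and the $p^2$ non-vertical lines of the affine plane of order $p$.

iv) Otherwise take $t=\lfloor 2s/D\rfloor+1\le D+1$ such vertices.
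Together they have at least $tD-\binom t2\ge tD/2>s$ out-neighbors in the set, which is impossible.
\end{proof}

A linear two-level digraph becomes a lattice when a least and a greatest element are attached.
Together with the subdigraphs of the digraph in iii), this yields
\begin{equation}
\label{eq:lower}
\beta(n-2)\le f(n)+n\lambda,\qquad \beta(n)\ge \frac{n^{3/2}}{23},\qquad f(n)\ge\frac{n^{3/2}}{24}.
\end{equation}

\section{Related Work}
\label{sec:related}

Factor lattices of tolerance relations go back to Cz\'edli~\cite{Cz82}.
On the side of formal contexts, congruences correspond to compatible subcontexts and tolerances to block relations~\cite{GW}.
Koyda and Stumme~\cite{KS} use these correspondences to find the finest congruence and the finest tolerance that implode a given interval.
They also prove that $\theta_S$ is lattice-generating unless $S$ is part of a Penrose crown of order three, that is, of three disjoint intervals that lie cyclically below each other.
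Our lower bound for the loss is a quantitative form of this obstruction.

Klotz and Lucht~\cite{KL} proved $f(n)=\Omega(n^{3/2})$, which is the content of~\eqref{eq:lower}, and Kleitman and Winston~\cite{KW} proved $f(n)=O(n^{3/2})$.
For the closely related graphs without four-cycles, Yang~\cite{Yang} has recently determined the leading term of the exponent.
The inequalities we need concern terms of much smaller order, and we prove them directly.
Exact values of $\ell(n)$ for small $n$ are computed in~\cite{HR,GT}.

Typical members are understood in several neighboring classes.
Kleitman and Rothschild~\cite{KR} showed that almost all ordered sets have three layers.
It follows from work of Murski\u{\i}~\cite{Mur} that almost all finite algebras with one binary operation are simple, and Freese~\cite{Fr} compares labeled and unlabeled probabilities for algebras.
The entries of a random operation table are independent, which is far from true for a random lattice.
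Goldstern~\cite{Gol} showed that the countable lattice that is typical in the sense of Baire category is simple.
Finite lattices with very many congruences are described in~\cite{Cz19,Cz26}.
We know of no earlier proof that even a positive proportion of the $n$-element lattices is simple.

Three of our tools adapt known ideas.
The extension in Section~\ref{sec:split} applies, inside a filter, the condition under which Heitzig and Reinhold~\cite{HR} insert a new atom.
Cutting off a filter and recording the joins with its least element is dual to a step in the block decomposition of Munro, Sandlund and Sinnamon~\cite{MSS}, who build on work of Talamo and Vocca.
Finally, it is classical to reconstruct a lattice from a factor lattice, the classes, and adjoint maps between them, see the atlas decompositions in~\cite{GW}.

\section{Counting Lattices by Implosions}
\label{sec:counting}

This section shows that descriptions by two smaller structures can account for only few lattices.
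The precise statement is Theorem~\ref{thm:gap}.

\subsection{Reversing an Implosion}
\label{sec:split}

\begin{definition}
Let $w\ne1$ be an element of a lattice $L$ and $P_w=\{y\mid y>w\}$.
A set $U\subseteq P_w$ is \emph{admissible} if it is an up-set containing $1$ and $U\cup\{w\}$ is closed under meets.
The ordered set $L[w,U]$ consists of $L$ and a new element $w^+$, where $x<w^+$ iff $x\le w$, and $w^+<y$ iff $y\in U$.
\end{definition}

\begin{lemma}
If $U$ is admissible, then $L[w,U]$ is a lattice, and imploding $[w,w^+]$ gives back $L$.
\end{lemma}

\begin{proof}
As $1$ remains the greatest element, it suffices to find all meets.
If $x,y\in U$ have the meet $w$ in $L$, their new meet is $w^+$.
All other pairs of elements of $L$ keep their meet.
The meet of $w^+$ and $y\in L$ is $w^+$ if $y\in U$, and $w\wedge y$ otherwise.
Identifying $w^+$ with $w$ creates no new comparabilities in $L$.
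\end{proof}

To obtain many non-isomorphic extensions we have to control automorphisms.
We use a standard fact on permutation groups.

\begin{lemma}
\label{lem:orbits}
A finite group $G$ acting on a set of size $n^2$ has a subgroup with the same orbits that is generated by $\lceil5\lambda\rceil$ elements.
\end{lemma}

\begin{proof}
Suppose that a subgroup $H$ has $e$ more orbits than $G$.
Then at least $e$ orbits of $H$ fill at most half of their $G$-orbit.
Each of them is invariant under at most half of the elements of $G$.
So there is $g\in G$ under which at least $e/2$ orbits of $H$ are not invariant.
Adjoining $g$ to $H$ reduces the number of orbits by at least $e/4$.
Now start with the trivial subgroup and note that $(3/4)^{5\lambda}n^2<1$.
\end{proof}

\begin{proposition}
\label{prop:growth}
We have $f(n+1)\ge f(n)+\sqrt n/(40\lambda)$.
Consequently, $f(n-t)\le f(n)-t\gamma$ for $0\le t\le n/2$.
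\end{proposition}

\begin{proof}
Call $U\subseteq P_w$ \emph{closed} if it is admissible and invariant under all automorphisms of $L$ that fix $w$.
The closed sets form a closure system on $P_w$.
Let $G_w$ be a set of minimum size whose closure is $P_w$.
By minimality, no element of $G_w$ lies in the closure of the others.
Hence distinct subsets of $G_w$ have distinct closures, and there are at least $2^{|G_w|}$ closed sets.

Let $d=\lfloor\sqrt n/(30\lambda)\rfloor$.
We first count the lattices with $|G_w|\le d$ for all $w\neq1$.
Number the elements along a linear extension.
Record the sets $G_w$ and, by Lemma~\ref{lem:orbits}, $\lceil5\lambda\rceil$ permutations that determine the orbits of $\operatorname{Aut}L$ on $L\times L$.

These data determine $L$ from the top down.
Let $W$ be the set of elements that come after $w$, and assume that the order on $W$ is known.
Let $V$ be the least subset of $W$ that contains $G_w$ and the greatest element of $L$ and obeys the following rules.
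\begin{itemize}
\item $V$ is an up-set.
\item If two elements of $V$ have a greatest lower bound in $W$, it belongs to $V$.
\item If $y\in V$, $y'\in W$, and $(w,y)$, $(w,y')$ lie in the same orbit, then $y'\in V$.
\end{itemize}
Since $W$ is an up-set of $L$, two elements of $W$ have a greatest lower bound in $W$ exactly if their meet lies in $W$, and then the two coincide.
So $P_w$ obeys the rules, and $V\subseteq P_w$.
The rules then show that $V$ is closed.
As $V$ contains $G_w$, we get $V=P_w$.

Allowing a factor $n!$ for the labels, the number of these lattices is at most
\[
(n!)^{\lceil5\lambda\rceil+1}(n+1)^{dn}\le2^{(1/30+o(1))n^{3/2}},
\]
which is less than $\ell(n)/2$ by~\eqref{eq:lower}.

In each remaining lattice fix an element $w$ with $|G_w|>d$, and form $L[w,U]$ for all closed sets $U$.
The pair $(L[w,U],w^+)$ determines $L$, $w$ and $U$.
Moreover, an isomorphism from $(L[w,U],w^+)$ to $(L[w,U'],w^+)$ restricts to an automorphism of $L$ that fixes $w$ and maps $U$ to $U'$.
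This forces $U=U'$.
For both ways of counting we obtain $(n+1)\ell(n+1)\ge2^{d+1}\ell(n)/2$, which gives the first claim.
The second follows because $\sqrt{n/2}/(40\lambda)\ge\gamma$.
\end{proof}

\subsection{Linear Digraphs}

The function $\beta$ grows in a similar way, for a simpler reason.

\begin{lemma}
\label{lem:betagrowth}
For sufficiently large $k$ and $0\le t\le k$ we have $\beta(k-t)\le\beta(k)-t\sqrt k/(200\log k)$.
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:basic}~ii) and~\eqref{eq:lower}, at least half of the linear two-level digraphs on $\{1,\dots,n\}$ have at least $n^{3/2}/(50\lambda)$ arcs.
Each of them has a vertex $x$ of out-degree at least $\sqrt n/(50\lambda)$.
Hand over any subset of the arcs leaving $x$ to the new vertex $n+1$.
The result is linear and two-level, and together with $x$ it determines the original digraph and the subset.
Thus $\beta(n+1)\ge\beta(n)+\sqrt n/(60\lambda)$.
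Each of the last $\lceil t/2\rceil$ steps from $k-t$ to $k$ therefore increases $\beta$ by at least $\sqrt k/(100\log k)$.
\end{proof}

Next we improve the inequality $\beta(a)+\beta(b)\le\beta(a+b)$.
Deleting a few arcs in two digraphs makes room for many more arcs between them.

\begin{lemma}
\label{lem:mixing}
If $n^{0.99}\le a,b\le n$, then $\beta(a+b)\ge\beta(a)+\beta(b)+n^{6/5}$.
\end{lemma}

\begin{proof}
Let $r=\lfloor n^{0.49}\rfloor$.
Suppose that a linear digraph on $a$ vertices has fewer than $r$ vertices of in-degree at least $2r$.
Any two of these share at most one in-neighbor, so the digraph has at most $2ra+a+r^2\le4ra$ arcs.
There are at most $2^{8ra\lambda}=2^{o(a^{3/2})}$ such digraphs.

By~\eqref{eq:lower}, at least half of the linear two-level digraphs $H$ on $\{1,\dots,a\}$ therefore have distinct vertices $y_1,\dots,y_r$ of in-degree at least $2r$.
For each such $H$ fix these vertices and pairwise disjoint sets $T_1,\dots,T_r$, where $T_i$ consists of $r$ in-neighbors of $y_i$.
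This is possible because $y_i$ shares at most $r-1$ in-neighbors with the other $y_j$.
For each $i$ delete the arcs from $T_i$ to $y_i$.
Afterwards no two vertices of $T_i$ have a common out-neighbor.

Dually, at least half of the linear two-level digraphs $H'$ on $\{a+1,\dots,a+b\}$ yield disjoint $r$-sets $T'_1,\dots,T'_r$ of vertices without outgoing arcs.
After the deletion of $r^2$ arcs, no two vertices of $T'_i$ have a common in-neighbor.

Take the union of the two reduced digraphs.
For each $i$ add an arbitrary subset of the arcs of a fixed digraph from $T_i$ to $T'_i$ as in Lemma~\ref{lem:basic}~iii).
The result is two-level.
To see that it is linear, suppose that $x\ne x'$ have common out-neighbors $y\ne y'$.
One of the four arcs must be new, say $x\in T_i$ and $y\in T'_i$.

If $x'$ lies in $H'$, so does $y'$.
Then $y'\in T'_i$, and $y,y'$ have the common in-neighbor $x'$ in $H'$, which is excluded.
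If $x'$ lies in $H$, then $x'\in T_i$.
Now $y'$ cannot lie in $H$, so $y'\in T_i'$.
This contradicts the linearity of the added digraph.

The result and the list of the $2r^2$ deleted arcs determine $H$, $H'$ and the added arcs.
Hence
\[
\beta(a+b)\ge\beta(a)+\beta(b)-2+r^{5/2}/8-4r^2\lambda .
\]
Since $r^{5/2}=(1+o(1))n^{1.225}$, the claim follows.
\end{proof}

Cover digraphs are not two-level.
For the purpose of counting, they are nearly so when all proper intervals are small.

\begin{definition}
An $n$-element lattice $L$ is \emph{flat} if every interval other than $L$ has at most $s$ elements.
A digraph is \emph{flat} (for the given $n$) if, along directed paths, every vertex reaches at most $s$ vertices and is reached from at most $s$ vertices.
Let $2^{h(k)}$ be the number of flat linear digraphs on $\{1,\dots,k\}$.
\end{definition}

\begin{lemma}
\label{lem:flat}
If $N\le k\le n$, then $h(k)\le\beta(k)+9n\lambda^9$.
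\end{lemma}

\begin{proof}
In a flat linear digraph let $X$ be the set of vertices of out-degree at least $D$.
Let $Y$ be the set of the other vertices of in-degree at least $D$, and let $Z$ be the rest.
There are at most $3^k$ such partitions.
Fix one, let $t=|Z|$, and distinguish three kinds of arcs.

The arcs from $X$ to $Y$ form a linear two-level digraph on $X\cup Y$.
They can be chosen in at most $2^{\beta(k-t)}$ ways.

The arcs with an end in $Z$ can be chosen in at most $n^{2Dt}$ ways.
Since $2D\lambda=2\sqrt n/\lambda^4\le\sqrt k/(200\log k)$, Lemma~\ref{lem:betagrowth} gives $2^{\beta(k-t)}n^{2Dt}\le2^{\beta(k)}$.

Every other arc ends in $X$ or starts in $Y$.
Apply Lemma~\ref{lem:basic}~iv) to the set of vertices reached from a vertex $v$.
It shows that $v$ has at most $2\lambda^8$ out-neighbors in $X$.
Dually, $v$ has at most $2\lambda^8$ in-neighbors in $Y$.
So there are at most $4n\lambda^8$ arcs of the third kind, and at most $2^{8n\lambda^9}$ choices for them.
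Multiplying the bounds proves the claim.
\end{proof}

\subsection{Imploding a Filter}

In this subsection $m$ and $k$ are positive integers with $m+k=n$, and
\[
F(m)=f(m)+f(k+1)+2k\lambda .
\]
We will repeatedly use that
\begin{equation}
\label{eq:small}
j^{3/2}\lambda=o(j\gamma)\qquad\text{for }1\le j\le N .
\end{equation}

\begin{lemma}
\label{lem:cut}
At most $2^{F(m)}$ lattices with $n$ elements have a filter $[p)$ of size $m$, and the same holds for ideals.
If $k\le N$ or $s<m\le N$, then $F(m)\le f(n)-\gamma/2$.
\end{lemma}

\begin{proof}
For $x\notin[p)$ and $y\in[p)$ we never have $y\le x$, and $x\le y$ holds iff $x\vee p\le y$.
So $L$ is determined by the set $L\setminus[p)$, the lattice $[p)$, the lattice $L/\theta_{[p)}$ with $k+1$ elements, and the map $x\mapsto x\vee p$ on $L\setminus[p)$.
There are at most $n^k$ choices each for the set and for the map.
The case of ideals is dual.

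We now use Proposition~\ref{prop:growth}, Lemma~\ref{lem:basic}~ii) and~\eqref{eq:small}.
If $k\le N$, then $f(m)\le f(n)-k\gamma$, while $f(k+1)+2k\lambda=o(k\gamma)$.
If $s<m\le N$, then $f(k+1)\le f(n)-(m-1)\gamma$.
In this case $f(m)=o(m\gamma)$, and also $2k\lambda=o(m\gamma)$ because $s\gamma=n\lambda^2/60$.
\end{proof}

To treat the remaining values of $m$ we transfer Lemma~\ref{lem:mixing} to lattices.

\begin{lemma}
\label{lem:compare}
There is a constant $K$ such that $f(n)\le\beta(n-2)+Kn\lambda^9$ for all $n\ge2$.
\end{lemma}

\begin{proof}
Let $g(n)=n\log^9n$.
We use induction on $n$.
The step below works for every $K\ge10$ and all $n\ge n_0$, where $n_0$ does not depend on $K$.
We choose $K\ge10$ so large that the claim holds for $n<n_0$.

By Lemma~\ref{lem:cut}, at least half of the $n$-element lattices are flat or have a filter or an ideal of size $m$ with $m,k>N$.
A flat lattice is determined by its elements $0$ and $1$ and by the cover digraph on its inner elements, which is flat and linear.
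By Lemma~\ref{lem:flat}, the number of flat lattices is at most
\[
n^2\,2^{\beta(n-2)+9g(n)}\le2^{\beta(n-2)+Kg(n)-n}.
\]
Now let $m,k>N$.
The smaller of the numbers $m$ and $k+1$ exceeds $N$, and its logarithm is at most $\lambda-\frac12$.
Therefore
\[
g(m)+g(k+1)\le(n+1)\lambda^9-\tfrac12N\lambda^8\le g(n)-n\lambda^2 .
\]
The induction hypothesis gives
\[
F(m)\le\beta(m-2)+\beta(k-1)+K\bigl(g(n)-n\lambda^2\bigr)+2n\lambda\le\beta(n-2)+Kg(n)-n .
\]
Altogether $\ell(n)\le2(2n+1)\,2^{\beta(n-2)+Kg(n)-n}\le2^{\beta(n-2)+Kg(n)}$.
\end{proof}

\begin{theorem}
\label{thm:gap}
Let $n$ be sufficiently large and $m+k=n$ with $k\ge1$.
\begin{itemize}
\item[i)] If $m>s$, then $F(m)\le f(n)-\gamma/2$.
\item[ii)] If $m>\sqrt n\,\lambda^{11}$, then $f(m)+h(k)+3k\lambda\le f(n)-\gamma/2$.
\end{itemize}
\end{theorem}

\begin{proof}
First let $m,k>N$.
By Lemmas~\ref{lem:flat} and~\ref{lem:compare}, both left-hand sides are at most $\beta(m-2)+\beta(k)+O(n\lambda^9)$.
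By Lemma~\ref{lem:mixing} and~\eqref{eq:lower}, this is at most $f(n)-n^{6/5}+O(n\lambda^9)$, which suffices.
The other cases of i) are contained in Lemma~\ref{lem:cut}.

For ii) with $k\le N$, we have $f(m)\le f(n)-k\gamma$ and $h(k)+3k\lambda=o(k\gamma)$ by Lemma~\ref{lem:basic}~ii) and~\eqref{eq:small}.
For ii) with $m\le N$, Lemma~\ref{lem:flat}, \eqref{eq:lower} and Proposition~\ref{prop:growth} give
\[
h(k)\le f(k+2)+10n\lambda^9\le f(n)-(m-2)\gamma+10n\lambda^9 .
\]
Here $m\gamma\ge n\lambda^{10}/60$.
So $10n\lambda^9$, $3k\lambda$ and $f(m)$ are all $o(m\gamma)$, and the claim follows.
\end{proof}

\section{Imploding Intervals in Typical Lattices}
\label{sec:typical}

We first single out two properties that almost all lattices share.

\begin{definition}
An $n$-element lattice is \emph{ordinary} if it is flat and has at least $n^{3/2}/(50\lambda)$ covering pairs.
\end{definition}

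\begin{lemma}
\label{lem:ordinary}
The $n$-element lattices that are not ordinary lie in a union of at most $2n+1$ rare classes.
An ordinary lattice has at least $n/\lambda^{13}$ atoms and at least $n/\lambda^{13}$ coatoms.
\end{lemma}

\begin{proof}
A lattice that is not flat has a filter or an ideal of size $m$ with $s<m<n$.
Each of these at most $2n$ classes is rare by Lemma~\ref{lem:cut} and Theorem~\ref{thm:gap}~i).
At most $2^{n^{3/2}/25}$ lattices have too few covering pairs, and this class is rare by~\eqref{eq:lower}.

In an ordinary lattice let $X$ be the set of elements other than $0$ that have at least $D$ upper covers.
There are at most $n+nD+|X|s$ covering pairs, so $|X|\ge n/(60\lambda^4)$.
By Lemma~\ref{lem:basic}~iv), the filter of an atom contains at most $2\lambda^8$ elements of $X$.
Hence there are at least $n/(120\lambda^{12})\ge n/\lambda^{13}$ atoms.
The claim on coatoms is dual.
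\end{proof}

\subsection{Sublattices}

\begin{proposition}
\label{prop:sub}
Let $\sqrt n\,\lambda^{11}<m<n$.
The class of flat $n$-element lattices with a sublattice of size $m$ is rare.
\end{proposition}

\begin{proof}
Such a sublattice $S$ lies in no proper interval of $L$, so it contains $0$ and $1$.
For each of the $k=n-m$ elements $x\notin S$, let $x^-$ be the greatest element of $S$ below $x$ and $x^+$ the least element of $S$ above $x$.
The order of $L$ is generated by the order of $S$, the inequalities $x^-<x<x^+$, and the covering pairs inside $L\setminus S$.
These covering pairs form a flat linear digraph.
Allowing a factor $n^k$ for the choice of the set $L\setminus S$, we get at most $2^{f(m)+h(k)+3k\lambda}$ lattices.
Now apply Theorem~\ref{thm:gap}~ii).
\end{proof}

\subsection{Congruence Relations}

For a congruence with $m$ classes we need a similar description by the factor lattice and a digraph on only $n-m$ vertices.
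One element of every class therefore has to be spared.
The next lemma makes this possible.
A \emph{matching} between two sets is a bijection between a subset of the first and a subset of the second.

\begin{lemma}
\label{lem:matching}
Let $C$ and $C'$ be lattices.
The number of maps $C\to C'$ that preserve joins and the least element is at most the number of matchings between $C\setminus\{0\}$ and $C'\setminus\{0\}$.
\end{lemma}

\begin{proof}
Such a map $\varphi$ has the adjoint $\psi(y)=\bigvee\{x\mid\varphi(x)\le y\}$.
It restricts to an order isomorphism from $A=\psi(C')$ onto $A'=\varphi(C)$.
This restriction determines $\varphi$, because $\psi\varphi(x)$ is the least element of $A$ above $x$ and $\varphi=\varphi\psi\varphi$.
We have $1\in A$ and $0\in A'$.
If $|A|=t+1$, there are at most $t!$ order isomorphisms from $A$ to $A'$, since the image of $1$ is prescribed.
So the number of maps is at most
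\[
\sum_{t\ge0}\binom{|C|-1}{t}\binom{|C'|-1}{t}\,t!\,,
\]
which is the number of matchings.
\end{proof}

\begin{proposition}
\label{prop:con}
Let $\sqrt n\,\lambda^{11}<m<n$.
Consider the flat $n$-element lattices that have a congruence with exactly $m$ classes, two of which are $\{0\}$ and $\{1\}$.
This class of lattices is rare.
\end{proposition}

\begin{proof}
Let $\theta$ be such a congruence on $L$ and $Q=L/\theta$.
Write $C_q=[0_q,1_q]$ for the class $q\in Q$.
We name the elements of $Q$ by the elements $0_q$.
Let $R$ be the set of the other $k=n-m$ elements of $L$.

For $q\le r$ the map
\[
\varphi_{qr}\colon C_q\to C_r,\qquad x\mapsto x\vee0_r
\]
preserves joins and the least element.
Let $x\in C_q$ and $y\in C_r$ with $x\le y$, and let $q=q_0<q_1<\dots<q_t=r$ be a chain of covers in $Q$.
Then $x\le x\vee0_{q_1}\le\dots\le x\vee0_{q_t}\le y$.
Hence the order of $L$ is generated by the orders of the classes and by the inequalities $x\le\varphi_{qr}(x)$ in which $r$ covers $q$.

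We record this information in a digraph $H$ on $R$.
For every pair of lattices on subsets of the underlying set, fix in advance an injection from maps to matchings, as provided by Lemma~\ref{lem:matching}.
The arcs of $H$ are of two kinds.
\begin{itemize}
\item Inside each set $C_q\setminus\{0_q\}$ we take the covering pairs.
\item If $r$ covers $q$, we take the matching assigned to $\varphi_{qr}$, directed from $C_q\setminus\{0_q\}$ to $C_r\setminus\{0_r\}$.
\end{itemize}
The set $R$, the lattice $Q$, the class of each element of $R$, and $H$ determine $L$.
Indeed, the arcs of the first kind give the lattices $C_q$, and then the arcs of the second kind give the maps.

The digraph $H$ is flat.
For if $C_q$ contains a vertex of $H$, then $0_q\ne0$ and $1_q\ne1$.
Paths starting at this vertex stay in $[0_q)$, and paths ending at it stay in $(1_q]$.

The digraph $H$ is also linear.
Suppose that $x\ne x'$ have common out-neighbors $y\ne y'$, and let $q,q',r,r'$ be the classes of these four vertices.
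If $q=q'$ or $r=r'$, then all four classes coincide, because the arcs between two different classes form a matching.
This contradicts the linearity of the cover digraph of $C_q$.
So $q\ne q'$ and $r\ne r'$.
Each of $r,r'$ equals or covers each of $q,q'$, which contradicts Lemma~\ref{lem:basic}~i) in $Q$.

Thus there are at most $2^{f(m)+h(k)+2k\lambda}$ such lattices, and Theorem~\ref{thm:gap}~ii) applies.
\end{proof}

\subsection{Tolerance Relations}

A simple lattice may still have nontrivial tolerances.
In an ordinary lattice, however, every nontrivial tolerance leads to a congruence of the kind just counted.

\begin{proposition}
\label{prop:tol}
Let $L$ be an ordinary $n$-element lattice with a tolerance $\theta$ other than the equality and $L\times L$.
Then $L$ has a congruence with $m$ classes, where $n/\lambda^{13}\le m<n$, and two of these classes are $\{0\}$ and $\{1\}$.
\end{proposition}

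\begin{proof}
There is a greatest element $z$ with $0\,\theta\,z$ and a least element $u$ with $u\,\theta\,1$.
Since $0\,\theta\,1$ would imply $\theta=L\times L$, we have $z\ne1$ and $u\ne0$.
If an atom $p$ is not below $u$, then $0=(p\wedge u)\,\theta\,p$, and so $p\le z$.
Thus all atoms lie in $(u]\cup(z]$.
If $u\ne1$, this set has at most $2s$ elements, contrary to Lemma~\ref{lem:ordinary}.
Hence $u=1$, and dually $z=0$.

So the transitive closure of $\theta$ is a congruence that has $\{0\}$ and $\{1\}$ as classes.
It has fewer than $n$ classes because $\theta$ is not the equality.
If two distinct atoms were congruent, both would be congruent to their meet $0$.
Therefore the number of classes is at least the number of atoms.
\end{proof}

\subsection{Interval Relations}

\begin{proposition}
\label{prop:loss}
In an ordinary $n$-element lattice $L$, every interval $S\ne L$ has loss at most $s$.
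At most a proportion $51/\lambda$ of the two-element intervals has loss less than $\sqrt n/\lambda^{19}$.
\end{proposition}

\begin{proof}
An interval $S\ne L$ lies in a filter $[p)$ with $p\ne0$ or in an ideal $(p]$ with $p\ne1$.
Imploding this filter or ideal gives a lattice and loses fewer than $s$ elements.

Let $E$ be the set of covering pairs $(x,y)$ of inner elements for which $[x,y]$ has loss less than $\sqrt n/\lambda^{19}$.
At most $2n$ covering pairs involve $0$ or $1$, so it suffices to prove $|E|<n^{3/2}/\lambda^2$.
Assume the contrary.

We first find a pair in $E$ that lies on many hexagons.
Consider the sequences $(x_1,y_1,x_2,y_2,x_3,y_3)$ with $(x_i,y_i)\in E$ and $(x_{i+1},y_i)\in E$, where indices are taken modulo $3$.
If $M$ is the $n\times n$ incidence matrix of $E$, their number is the trace of $(MM^{\top})^3$.
The largest singular value of $M$ is at least $|E|/n$.
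So there are at least $(|E|/n)^6\ge n^3/\lambda^{12}$ sequences.

Call a sequence a \emph{hexagon} if $x_1,x_2,x_3$ are distinct and $y_1,y_2,y_3$ are distinct.
If $x_1=x_3$, then linearity forces $x_1=x_2$ or $y_1=y_2$, and by flatness there are at most $2ns^3$ such sequences.
The other five coincidences are symmetric.
Hence there are at least $n^3/(2\lambda^{12})$ hexagons.
As $|E|\le2n^{3/2}$, some pair $(x_1,y_1)\in E$ starts at least $n^{3/2}/(4\lambda^{12})$ of them.
We fix this pair.

Let $\theta$ be a lattice-generating interval relation that attains the loss of $[x_1,y_1]$.
Let $W$ be the set of inner elements whose class is not a singleton.
Then $|W|\le2\sqrt n/\lambda^{19}$.
In a hexagon we have $y_i=x_i\vee x_{i+1}$ and $x_{i+1}=y_i\wedge y_{i+1}$.
So each of our hexagons is determined by $(x_2,x_3)$, and also by $(y_2,y_3)$.
By flatness, at most $|W|s^2$ of them satisfy $x_3\le w$ for some $w\in W$, and at most $|W|s^2$ satisfy $y_2\ge w$ for some $w\in W$.
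Since $2|W|s^2\le4n^{3/2}/\lambda^{13}$, we can fix a hexagon with neither property.

The relation $\le_\theta$ is antisymmetric, with least element $[0]\theta$ and greatest element $[1]\theta$.
Following its generating pairs step by step, we obtain two statements.
\begin{itemize}
\item[(A)] If $z\ge x_3$ is inner, then $\{z\}$ is a class.
Every class above it is $[1]\theta$ or of the form $\{z'\}$ with an inner element $z'\ge z$.
\item[(B)] If $z\le y_2$ is inner, then $\{z\}$ is a class.
Every class below it is $[0]\theta$ or of the form $\{z'\}$ with an inner element $z'\le z$.
\end{itemize}
In particular $\{x_2\}$, $\{x_3\}$, $\{y_2\}$ and $\{y_3\}$ are classes.
We have
\[
\{x_2\}\le_\theta[y_1]\theta=[x_1]\theta\le_\theta\{y_3\}.
\]
So the join of $\{x_2\}$ and $\{x_3\}$ in $L/\theta$ lies below both $\{y_2\}$ and $\{y_3\}$.
By (A) it is a class $\{z\}$ with $x_3\le z\le y_2\wedge y_3=x_3$.
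Thus $\{x_2\}\le_\theta\{x_3\}$, and (B) gives $x_2\le x_3$.
This is impossible, because $x_2$ and $x_3$ are distinct lower covers of $y_2$.
\end{proof}

\subsection{The Main Theorem and Its Consequences}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Discard the rare classes in Lemma~\ref{lem:ordinary} and, for all $m$, those in Propositions~\ref{prop:sub} and~\ref{prop:con}.
These are at most $5n$ classes.
Their union has proportion at most $5n\,2^{-\gamma/2}\le2^{-\sqrt n/(200\lambda)}$.
Every remaining lattice is ordinary.
It satisfies a) by Propositions~\ref{prop:con} and~\ref{prop:tol}, b) by Proposition~\ref{prop:sub}, and c) by Proposition~\ref{prop:loss}.
\end{proof}

A lattice $L$ is \emph{order-polynomially complete} if, for every $j\ge1$, every order-preserving map $L^j\to L$ can be written with $\vee$, $\wedge$, variables and constants.
Kindermann~\cite{Kin} proved that a finite lattice has this property if and only if it has no tolerances other than the equality and $L\times L$.
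With the correspondences from~\cite{GW} recalled in Section~\ref{sec:related}, we obtain the following.

\begin{corollary}
As $n\to\infty$, the proportion of order-polynomially complete lattices among the $n$-element lattices tends to $1$.
So does the proportion of those whose standard context has only the two trivial compatible subcontexts and the two trivial block relations.
\end{corollary}

Finally, the exponents in Theorem~\ref{thm:main} cannot be improved.

\begin{proposition}
\label{prop:sharp}
For sufficiently large $n$, the proportion of non-simple lattices among the $n$-element lattices is at least $2^{-2\sqrt n\,\lambda^4}$.
Every ordinary $n$-element lattice has a proper sublattice with at least $\sqrt n/(60\lambda)$ elements.
\end{proposition}

\begin{proof}
Attaching a new least element to a lattice with $n-1$ elements gives a non-simple lattice.
So there are at least $\ell(n-1)$ of these.
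Deleting an atom from a flat lattice leaves a lattice, and the original is recovered from the name of the atom and the at most $s$ elements above it.
By Lemma~\ref{lem:ordinary} we get $\ell(n)/2\le n^{s+1}\ell(n-1)$, which proves the first claim.

In an ordinary lattice some element $p\ne0$ has at least $\sqrt n/(50\lambda)-1$ upper covers.
The filter $[p)$ is a proper sublattice of the required size.
\end{proof}

\section{Discussion and Conclusion}
\label{sec:discussion}

We compared three ways of imploding an interval in a uniformly chosen finite lattice.
Congruences and tolerances almost always fail completely, since the lattice has no nontrivial ones.
Passing to a proper sublattice keeps at most $n^{1/2+o(1)}$ elements.
Lattice-generating interval relations, in contrast, need to give up at most $n^{1/2+o(1)}$ elements, and for most two-element intervals a loss of this order is unavoidable.
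The collapse that motivated interval relations in~\cite{KS} is therefore the typical behavior of a finite lattice.

Our statements are asymptotic, and the proofs require very large $n$.
They concern the uniform distribution and make no prediction for concept lattices of particular data or for special classes such as distributive lattices.
We did not optimize the powers of $\log n$.
In particular, we leave open whether the proportion of non-simple lattices is $2^{-\Theta(\sqrt n)}$, and whether the loss of a typical two-element interval is $\Theta(\sqrt n)$.

\end{document}
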